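# The Complexity of Learning Lexical Parameters from Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a Principles and Parameters grammar, give each of $n$ words a parameter that selects its category, and ask which fixed grammars can be learned. Feedback about grammaticality is only assumed to be right at least half the time on each string. We show that weak learning by statistical queries, at a cost polynomial in $n$ with exponent independent of sentence length, is possible exactly when the grammar has *finite order* in the sense of Minsky and Papert. If sparse noisy parities are hard to learn, the same criterion holds for arbitrary algorithms.

Our two main theorems identify grammars of finite order. First, a language with a neutral category and a sentence separator has finite order if and only if it is defined by linear equations in its subword counts. Second, we give a decidable characterization of all regular languages of finite order. Finally, we answer an open problem of Andreas: if one-way functions exist, random parameter settings of a context-free grammar can be hard to learn from positive presentations.

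## 1 Introduction

The Principles and Parameters theory holds that a child is born with a universal grammar and has only to set its switches. Andreas [1] formalized this idea as the principled parametric context-free grammars (PPCFGs), and gave evidence that no efficient algorithm learns all of them. As he points out, the theory survives this, since it needs only one learnable universal grammar. So which universal grammars are learnable?

We study this question when the principles are fixed and the lexicon grows. For learning from noisy feedback, the answer is a property that Minsky and Papert [2] introduced in 1969: grammaticality must be the sign of a polynomial of bounded degree (Theorems 1 and 5). When this holds, a learner that knows only the degree succeeds. When it fails, full knowledge of the principles does not suffice. The lower bound is unconditional for statistical queries, and rests on the hardness of sparse noisy parities for general algorithms.

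That reduction uses known techniques. The main work is to determine which languages have the property.

* For languages with a sentence separator and a freely insertable category, it forces the language to be defined by linear equations in subword counts (Theorem 2). No assumption is made about the grammar formalism. Such a grammar is therefore either learnable from positive presentations alone, or not even weakly learnable from noisy feedback by statistical queries.
* For regular languages the property is decidable, by linear algebra on finite monoids (Theorems 3 and 4). For context-free languages it is undecidable.

We close by answering the open problem of [1] on random PPCFGs (Theorem 6).

## 2 Background

### 2.1 Definitions

#### 2.1.1 Finite order

Write $[T]=\{1,\dots,T\}$, and write $z_S$ for the subword of $z$ at the positions in $S$. A **polynomial of degree at most $d$** on $\Sigma^T$ is a sum of real functions that each depend on at most $d$ positions.

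**Definition 1.** A language $L\subseteq\Sigma^*$ has **order at most $d$** if, for every $T$, some polynomial of degree at most $d$ is positive on $L\cap\Sigma^T$ and negative on $\Sigma^T\setminus L$. It has **finite order** if this holds for some $d$.

**Definition 2.** The **$d$-closure** of $A\subseteq\Sigma^T$ is the common zero set of all polynomials of degree at most $d$ that vanish on $A$.

A letter $\diamond$ is **neutral** for $L$ if inserting or deleting it never changes membership in $L$.

#### 2.1.2 Subword counts

Let $\#_u(z)$ be the number of sets $S$ with $z_S=u$. The positions need not be adjacent, and $\#_\varepsilon=1$.

**Definition 3.** A **count polynomial** of degree at most $c$ is a real linear combination of the functions $\#_u$ with $|u|\le c$. A language is **planar** if it is the common zero set of finitely many count polynomials.

On each $\Sigma^T$, a count polynomial of degree $c$ is a polynomial of degree at most $c$. Count polynomials are closed under products, as one sees by grouping pairs of position sets by their union. They are also closed under the prefix sum $F\mapsto\sum_{t:z_t=a}F(z_{<t})$, which sends $\#_u$ to $\#_{ua}$.

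The Magnus map
$$\mu_c(z)=\prod_t(1+z_t)=\sum_{|u|\le c}\#_u(z)\,u$$
is a homomorphism into the algebra of noncommutative polynomials over $\Sigma$, truncated above degree $c$. We say that $x$ is in the **$c$-span** of $K\subseteq\Sigma^*$ if $\mu_c(x)$ is in the linear span of $\mu_c(K)$. Equivalently, every count polynomial of degree at most $c$ that vanishes on $K$ vanishes at $x$.

**Observation.** If $K$ is a submonoid of $\Sigma^*$, the span of $\mu_c(K)$ is an algebra. It contains the group generated by $\mu_c(K)$, because $(1-v)^{-1}=1+v+\dots+v^c$ when $v$ has no constant term.

### 2.2 Hardness of language learning

Minsky and Papert [2] showed that parity and the "one-in-a-box" predicate have unbounded order. Aaronson, Grier and Schaeffer [3] classified the regular languages by quantum query complexity and approximate degree. Order is a different measure: $\Sigma^*a\Sigma^*$ has order 1 but unbounded approximate degree. We know of no earlier classification of the regular languages of finite order.

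Passing from large order to small margin is the subject of Sherstov's pattern matrix method [4]. The links between margins, statistical queries [5] and instance-dependent noise are due to Feldman [6] and to Chen, Koehler, Moitra and Yau [7]. Section 4 adapts these ideas.

Fitting a lexicon exactly to a sample is a different problem, namely constraint satisfaction. For constraints given by automata it is studied in [8]. Our lower bounds allow the learner to output any hypothesis.

### 2.3 Learnable subclasses

Clark, Costa Florêncio and Watkins [9] proposed planar languages as a model of acquisition and showed how to learn them from positive data. Theorem 2 supplies a converse. Kontorovich, Cortes and Mohri [10] showed that piecewise testable languages are linearly separable by a subword kernel. Gavaldà, Tesson and Thérien [11] gave learning algorithms for expressions and programs over several varieties of monoids.

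## 3 Lexical Parametric Grammars

### 3.1 Motivation

A single PPCFG contains only finitely many languages, so something must grow before its complexity can be discussed. Following Borer's proposal [12] that parameters belong to words, we let the vocabulary grow. Sentences are short compared with the vocabulary, so we allow constants to depend on sentence length, but not exponents.

Children also receive no reliable judgments of grammaticality. At best, the reactions of adults are correlated with it, in a way that may vary from sentence to sentence [13].

### 3.2 Construction

A PPCFG $\Gamma$ is a context-free grammar whose productions are arranged in groups. A parameter setting selects one production from each group, and $\Lambda(\Gamma)$ is the finite set of resulting languages [1]. We regard the terminal alphabet $\Sigma$ as a set of **categories**.

**Definition 4.** For a set $W$ of $n$ words, $\Gamma[n]$ is obtained by making the categories nonterminals and adding, for each $w\in W$, the production group $(a\to w)_{a\in\Sigma}$.

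The languages of $\Gamma[n]$ are the sets $h^{-1}(L)$, where $L\in\Lambda(\Gamma)$ and $h:W\to\Sigma$ is a **lexicon**. We say that $\Gamma$ has finite order if every $L\in\Lambda(\Gamma)$ does. These definitions and Theorems 1 and 5 apply equally to context-sensitive principles. A **target** is the $\pm1$ indicator function $f:W^T\to\{\pm1\}$ of a language of $\Gamma[n]$.

**Definition 5.** A **feedback source** for $f$ is a distribution of pairs $(x,y)\in W^T\times\{\pm1\}$ such that $f(x)\,\mathbb E[y\mid x]\ge0$ for every $x$ in its support. Its **signal** is $\mathbb E[yf(x)]$.

**Definition 6.** $\Gamma$ is **learnable from noisy feedback** if there is a constant $c$ such that, for every $T$ and $\gamma>0$, some randomized algorithm does the following for all large $n$. Given samples from any feedback source of signal at least $\gamma$, it runs in time $n^c$. With probability at least $2/3$ it outputs a circuit $g:W^T\to\{\pm1\}$ with $\mathbb E[yg(x)]\ge n^{-c}$.

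For learning **by statistical queries**, we drop the time bound and replace the samples by at most $n^c$ queries. Each query is a function $q(x,y)\in[-1,1]$, and its answer is $\mathbb E[q]$ to within $n^{-c}$.

**Definition 7.** $\Gamma$ has **polynomial margin** if there is a constant $c$ such that, for every $T$ and all large $n$, there are Euclidean vectors $u_x,v_f$ of norm at most 1 with $f(x)\langle u_x,v_f\rangle\ge n^{-c}$ for all targets $f$ and all $x\in W^T$.

## 4 A generic dichotomy

We first construct a hard feedback source. Suppose that $L\in\Lambda(\Gamma)$ has infinite order. Fix $b\ge1$ and a surjection $\kappa:\{\pm1\}^b\to\Sigma$. Given $d$, choose a length $T$ at which no polynomial of degree $d$ separates $L$ from its complement. Put $m=bT$, and let $F:\{\pm1\}^m\to\{\pm1\}$ be the indicator of $L$ after applying $\kappa$ to each block of $b$ bits.

No polynomial of degree $d$ has the sign of $F$, since substituting a right inverse of $\kappa$ would give one for $L$. By linear programming duality, there is a nonzero function $\psi$ with $\psi F\ge0$ that is orthogonal to all polynomials of degree at most $d$. Normalize it so that
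$$\psi(z)=\sum_{|S|>d}\hat\psi(S)\prod_{i\in S}z_i,\qquad \sum_S|\hat\psi(S)|=1 .$$

Take $W=[N]^b$, so that $n=N^b$ and a sentence is a tuple $x\in[N]^m$. A string $s\in\{\pm1\}^N$ defines the lexicon $h(i_1,\dots,i_b)=\kappa(s_{i_1},\dots,s_{i_b})$. Its target is $F(s_x)$, where $s_x=(s_{x_1},\dots,s_{x_m})$.

Let $\mathcal D_s$ be the feedback source with $x$ uniform and $\mathbb E[y\mid x]=\psi(s_x)$. Call $s$ **balanced** if each sign occurs at least $N/3$ times. A random $s$ is balanced with probability $1-o(1)$, and then $\mathcal D_s$ has signal at least $\gamma_0=3^{-m}\max|\psi|$.

**Proposition 1.** For any vectors $u_x$ of norm at most 1,
$$\mathbb E_s\big\|\mathbb E_x[\psi(s_x)u_x]\big\|^2\le(2m)^mN^{-d-1}.$$

*Proof.* The left side is at most $\mathbb E_{x,x'}\big|\mathbb E_s[\psi(s_x)\psi(s_{x'})]\big|$. Expand both copies of $\psi$. The term for $S,S'$ vanishes unless the indices $(x_i)_{i\in S},(x'_i)_{i\in S'}$ can be matched into equal pairs. There are at least $2d+2$ of these independent uniform indices, and at most $(2m)^m$ matchings. Each matching succeeds with probability at most $N^{-d-1}$. ∎

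**Theorem 1.** For every $\Gamma$ the following are equivalent:

1. $\Gamma$ has finite order.
2. $\Gamma$ is learnable from noisy feedback by statistical queries.
3. $\Gamma$ has polynomial margin.

If the order is at most $d$, then $\Gamma$ is also learnable from noisy feedback by sampling. Its targets are exactly learnable from equivalence queries, with threshold functions as hypotheses, in time $(nT+1)^{O(d+1)}$. These learners need no information about $\Gamma$ except $d$.

*Proof.* Assume (1). A **$d$-gram** is an indicator $\mathbf 1[x_S=w]$ with $|S|\le d$ and $w\in W^S$. There are at most $(nT+1)^d$ of them. Let $p=\sum_Sp_S(z_S)$ separate $L$ at length $T$, scaled so that $|p|\ge1$. Let $B$ bound $\sum_S\max|p_S|$ for all $L\in\Lambda(\Gamma)$.

The function $p(h(x))$ is a linear combination of $d$-grams with coefficients bounded by $B$. This gives (3). It also gives exact learning, by the Maass–Turán algorithm, which learns halfspaces over Boolean features from equivalence queries in time polynomial in the number of features [14].

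For a feedback source, put $a_{S,w}=\mathbb E[y\,\mathbf 1[x_S=w]]$. Since $\mathbb E[y\mid x]$ never has the opposite sign to $p(h(x))$,
$$\gamma\le\mathbb E[y\,p(h(x))]\le B\max_S\sum_w|a_{S,w}|.$$
Estimate each $a_{S,w}$ to within $n^{-d-1}$, by queries or by sampling. Choose the $S$ with the largest estimated sum, and predict with the signs of its estimates. The correlation is at least $\gamma/B-2/n$. This proves (2) and the sampling claim.

Now suppose that (1) fails, and use the construction above. Given a margin $\theta$, every balanced $s$ satisfies $\|\mathbb E_x[\psi(s_x)u_x]\|\ge\theta\gamma_0$. Proposition 1 gives $\theta=O(N^{-(d+1)/2})$. Since $d$ is arbitrary, (3) fails.

Finally, take a statistical query learner with exponent $c$, and choose $d\ge3bc$. Fix its coins, and answer its queries as though $x$ and $y$ were independent and uniform. Treat $yg(x)$ as one more query, whose answer is 0.

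Under $\mathcal D_s$, the mean of a query $q$ differs from our answer by $\mathbb E_x[\psi(s_x)(q(x,1)-q(x,-1))/2]$. By Proposition 1 and Markov's inequality, some difference reaches $n^{-c}$ with probability only $O(n^{3c}N^{-d-1})=o(1)$ over $s$. Otherwise all answers are legal and $g$ fails. Averaging over the coins gives a balanced $s$ on which the learner fails with probability $1-o(1)$. ∎

## 5 Grammars with a sentence separator

A category $\bullet$ is a **separator** for $L$ if, for all strings $u,v$,
$$u\bullet v\in L\iff u\in L\text{ and }v\in L.$$
Any grammar acquires one when we pass from sentences to texts. We first show that a separator turns inequalities into equations. The argument is a form of hardness amplification by conjunction (compare [2, 15]).

**Proposition 2.** Let $x\notin A$ lie in the $d$-closure of $A\subseteq\Sigma^T$. For large $m$, no polynomial of degree at most $d$ on $(\Sigma^T)^m$ is positive on $A^m$ and negative on $(A\cup\{x\})^m\setminus A^m$.

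*Proof.* By linear algebra there is a signed measure $\lambda$ on $A$ with $\sum_y\lambda(y)q(y)=q(x)$ for every $q$ of degree at most $d$. In particular, $\lambda$ has total mass 1.

Let $\Delta$ be the simplex of probability distributions on $A$, and let $U$ be a closed ball in its relative interior. Choose $\epsilon\in(0,1)$ with $\nu-\epsilon\lambda\ge0$ for all $\nu\in U$. By equivalence of norms in finite dimension, there is a constant $C$ such that $\max_\Delta|P|\le C\max_U|P|$ for every polynomial $P$ of degree at most $d$ on $\Delta$. None of these choices depends on $m$.

Suppose that $p$ has the forbidden signs. For a distribution $\nu$ on $A\cup\{x\}$, let $P(\nu)$ be the mean of $p$ when its $m$ blocks are drawn independently from $\nu$. Each monomial of $p$ touches at most $d$ blocks. So $P$ has degree at most $d$, and it depends only on the $\nu$-means of polynomials of degree at most $d$. It is positive on $\Delta$.

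Let $\nu$ maximize $P$ on $U$, and put $\nu'=(\nu-\epsilon\lambda)/(1-\epsilon)\in\Delta$. Then
$$P(\nu)=P\big((1-\epsilon)\nu'+\epsilon\delta_x\big)\le(1-\epsilon)^mP(\nu')\le C(1-\epsilon)^mP(\nu).$$
The first inequality holds because $p$ is negative whenever some block equals $x$. For large $m$ this is a contradiction. ∎

These equations may treat every position differently. We now show that a neutral letter makes that freedom useless. Statements of this kind are called Crane Beach properties, and the analogous statement for constant-depth circuits is false [16].

**Proposition 3.** Let $\diamond$ be neutral for $K$, and let $x$ be in the $2d$-span of $K$. Then some string $\tilde x$, obtained from $x$ by inserting and deleting $\diamond$, lies in the $d$-closure of $K\cap\Sigma^{|\tilde x|}$.

*Proof.* Deleting $\diamond$ preserves the counts of $\diamond$-free subwords. So we may assume that $x$ is $\diamond$-free and lies in the $2d$-span of a finite set $Y\subseteq K$ of $\diamond$-free strings. The strings $w,y,z$ below are also $\diamond$-free.

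Let $\ell>d$ bound the lengths in $Y\cup\{x\}$. Choose sets $[T]=P_0\supseteq\dots\supseteq P_{d+1}$ with $|P_{d+1}|\ge\ell$, such that $P_i$ has at least $\ell$ elements before, after, and between any two elements of $P_{i+1}$.

A *placement* of $z$ in $P$ is an increasing tuple $s\in P^{|z|}$. It represents the string of length $T$ with $z$ at those positions and $\diamond$ elsewhere. Every polynomial of degree at most $d$ can be written
$$p(z,s)=\sum_{S\subseteq[|z|],\ |S|\le d}c_{z_S}(s_S),$$
where each coefficient $c_w$ is a function on placements of $w$. We will show that if $p$ vanishes on all placements of strings of $Y$, then it vanishes on all placements of $x$ in $P_{d+1}$.

*Differences.* A *$j$-box* $B$ is a sequence of positions $t_1<t_1'<\dots<t_j<t_j'$. Mark a set $I$ of $j$ letters of $w$. Allow the $r$th marked letter to sit at either $t_r$ or $t'_r$, and fix the unmarked letters so that all $2^j$ choices are placements. The alternating sum of $c_w$ over these choices is a *$j$-fold difference*.

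Say that $p$ has *level at most $j$* on $P$ if all $(j+1)$-fold differences of its coefficients vanish within $P$. Every $p$ has level at most $d$, and level at most $-1$ means that $p=0$.

*Marked statistics.* A *$j$-statistic* $Q$ assigns a real number $Q(w,I)$ to each string $w$ of length at most $d$ with a set $I$ of $j$ marked letters. For a string $z$ of any length with a set $J$ of $j$ marked letters, put
$$Q[z,J]=\sum_{S\supseteq J,\ |S|\le d}Q(z_S,J),$$
where $z_S$ inherits the marks. Let $\mathcal Q_j$ be the vector space of $j$-statistics with $Q[y,J]=0$ for all $y\in Y$ and all $J$.

For $Q\in\mathcal Q_j$, the function $z\mapsto\sum_JQ[z,J]^2$ is a count polynomial of degree at most $2d$: expand the square and group the terms by $S\cup S'$. It vanishes on $Y$, and hence at $x$. Therefore
$$Q[x,J]=0\quad\text{for all }Q\in\mathcal Q_j\text{ and all }J.\tag{1}$$

*Lowering the level.* Suppose that $p$ has level at most $j\ge0$ on $P=P_i$ and vanishes on all placements of $Y$ in $P$. Put $P'=P_{i+1}$.

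For a $j$-box $B$ in $P'$, let $Q_B(w,I)$ be the corresponding difference of $c_w$, with the unmarked letters placed in $P$. There is room for them, and their positions do not matter. Indeed, they can be moved one at a time to the leftmost available positions in their gaps, and each move changes the value by a $(j+1)$-fold difference.

Take $y\in Y$ with marks $J$, and form the difference of $p(y,\cdot)$ over $B$. The terms with $S\not\supseteq J$ cancel, leaving $Q_B[y,J]=0$. So $Q_B\in\mathcal Q_j$.

Next choose a function $g$, from increasing $j$-tuples of $P'$ to $\mathcal Q_j$, whose difference over every box $B$ is $Q_B$. To do so, first consider the unit boxes, in which each $t'_r$ is the successor of $t_r$ in $P'$. Distinct unit boxes have distinct top corners $(t'_1,\dots,t'_j)$, and the other corners of a box have smaller coordinate sum. So their equations can be solved in order of coordinate sum. Every box subdivides into unit boxes, and both sides of the equation are additive under subdivision.

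Define $p'$ on $P'$ by the coefficients
$$c'_w(s)=\sum_{|I|=j}g(s_I)(w,I).$$
Then $p'(z,s)=\sum_{|J|=j}g(s_J)[z,J]$. By (1), this vanishes for all $z\in Y\cup\{x\}$. In a $j$-fold difference of $c'_w$ with marks $I$ and box $B$, only the term for $I$ survives, and it equals $Q_B(w,I)$.

Thus $p-p'$ has level at most $j-1$ on $P'$, still vanishes on $Y$, and agrees with $p$ on placements of $x$. After $d+1$ such steps the polynomial is zero, as required. ∎

**Theorem 2.** Let $L$ be any language with a separator.

1. $L$ has finite order if and only if there is a $d$ such that every $L\cap\Sigma^T$ equals its $d$-closure.
2. If $L$ also has a neutral letter, then $L$ has finite order if and only if it is planar.
3. If $L$ has order at most $d$, the languages $h^{-1}(L)$ can be learned at each length $T$ from positive presentations. The learner never overgeneralizes, has update time polynomial in $n$ and $T$, and revises its guess at most $(nT+1)^d$ times.

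*Proof.* (1) Let $L$ have order at most $d$, and put $A=L\cap\Sigma^T$. Restrict a separating polynomial to the strings $z_1\bullet\dots\bullet z_m$ with $z_i\in\Sigma^T$. It is positive on $A^m$ and negative elsewhere. By Proposition 2, $A$ equals its $d$-closure. Conversely, if $A$ is the common zero set of $q_1,\dots,q_r$, then $\epsilon-\sum q_i^2$ separates it for small $\epsilon>0$.

(2) If $L$ has order at most $d$, then by (1) and Proposition 3 every string in the $2d$-span of $L$ belongs to $L$. So $L$ is planar. The converse follows from (1).

(3) Guess the set of sentences whose vector of $d$-grams lies in the linear span of the vectors seen so far. Each equation $q(h(x))=0$ from (1) is linear in this vector, so the guess stays inside the target. Each revision raises the dimension of the span. ∎

For example, take texts with a freely insertable neutral letter. If the sentences are the strings with equally many $a$s, $b$s and $c$s, the language is planar: sum the squared imbalances at every separator and at the end. If the sentences are the strings $a^kb^k$ with $k\ge0$, it has infinite order. Indeed,
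$$\mu_c(abab\bullet)=\mu_c(ab\bullet)\,\mu_c(\bullet)^{-1}\mu_c(ab\bullet),$$
so by the Observation an ungrammatical string lies in every span.

## 6 Finite-state grammars

### 6.1 Transparent components

A **component** $\mathcal C$ is a finite, strongly connected, deterministic automaton whose transition function may be partial. We determine how much of its state can be recovered by counting.

Given a partition $\Pi$ of the states, a **$\Pi$-potential** is a real function $\pi$ on the states such that, over all transitions, $\pi(qa)-\pi(q)$ depends only on $a$ and the block of $q$. Let $\Pi_0$ have one block. Let $\Pi_{i+1}$ put two states in the same block when all $\Pi_i$-potentials agree on them.

Each $\Pi_i$ is compatible with the transitions: if $q,q'$ share a block and both can read $a$, then $qa,q'a$ share a block. This is clear for $\Pi_0$. If it holds for $\Pi_i$, the indicators of its blocks are $\Pi_i$-potentials, so $\Pi_{i+1}$ refines $\Pi_i$. The definition of a potential then gives compatibility for $\Pi_{i+1}$.

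So the quotients $\mathcal C_i=\mathcal C/\Pi_i$ are deterministic, where a block can read $a$ if any of its states can. They stabilize at a quotient $\bar{\mathcal C}$, which can be computed by rational linear algebra. This is a characteristic-zero version of the Margolis–Sapir–Weil procedure for pro-$p$ closures in free groups [17].

**Definition 8.** $\mathcal C$ is **transparent** if any two states that are identified in $\bar{\mathcal C}$ can read the same letters.

**Proposition 4.** If $\mathcal C$ is transparent, then for each state $q$ the strings readable from $q$ form the zero set of a count polynomial $E_q$.

*Proof.* We construct, for each $i$ and each block $B$ of $\Pi_i$, a count polynomial $F_B$. On strings readable in $\mathcal C_i$ from the block of $q$, it will indicate whether the run ends in $B$. For $i=0$ take $F_B=1$.

For the inductive step, choose a generic $\Pi_i$-potential $\pi$. It takes distinct values on the blocks of $\Pi_{i+1}$. Let $\delta(B,a)$ be its increments. A string $z$ readable in $\mathcal C_{i+1}$ is also readable in $\mathcal C_i$, and the value of $\pi$ at the end of its run is
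$$\pi(q)+\sum_t\sum_{B\in\Pi_i}F_B(z_{<t})\,\delta(B,z_t).$$
This is a count polynomial. Lagrange interpolation in it gives the indicators for $\Pi_{i+1}$.

Using the final partition, put
$$E_q(z)=\sum_t\ \sum_{B\text{ cannot read }z_t}F_B(z_{<t})^2 .$$
Every term vanishes if $z$ is readable in $\bar{\mathcal C}$. Otherwise the first unreadable letter contributes 1. By transparency, $\mathcal C$ and $\bar{\mathcal C}$ read the same strings. ∎

**Proposition 5.** Let $K$ be the set of labels of loops at a state $q$ of a component $\mathcal C$. Every label of a loop at the block of $q$ in $\bar{\mathcal C}$ lies in the $c$-span of $K$, for every $c$.

*Proof.* Let $G$ be the fundamental group of the graph $\bar{\mathcal C}$ at the block of $q$. Let $H$ be the subgroup generated by the images of the directed loops at $q$ in $\mathcal C$.

We first show that a homomorphism $G\to\mathbb R$ that vanishes on $H$ is zero. Such a homomorphism is given by weights on the edges of $\bar{\mathcal C}$. Pulled back to $\mathcal C$, these weights sum to zero around every directed loop at $q$. By strong connectivity, the weight of a directed path from $q$ to $q'$ is then a function $\pi(q')$ of its endpoint. This function is a potential for the final partition, so it is constant on blocks. Every edge of $\bar{\mathcal C}$ comes from an edge of $\mathcal C$. Hence the weights are the differences of a function on blocks, and the homomorphism is zero.

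Extend $\mu_c$ to $G$ by inverting the letters on edges traversed backwards. Let $I$ be the span of $\{\mu_c(g)-1:g\in G\}$, and define $I_H$ in the same way. Both are closed under multiplication, and $I^{c+1}=0$.

The map $g\mapsto\mu_c(g)-1$ induces a homomorphism from $G$ to the additive group $I/I^2$, and its image spans that space. By the previous paragraph, no nonzero linear functional on $I/I^2$ vanishes on the image of $H$. So $I=I_H+I^2$. It follows that $I^k\subseteq I_H+I^{k+1}$ for all $k\ge1$, and hence $I=I_H$.

By the Observation, the span of $\mu_c(K)$ contains $\mu_c(H)$. It therefore contains $\mu_c(G)$. ∎

### 6.2 Regular languages with a neutral letter

Let $\eta:\Sigma^*\to M$ be the syntactic morphism of $L$. The strongly connected components of the right Cayley graph, with edges $r\to r\eta(a)$, are the $\mathcal R$-classes of $M$. Those of the left Cayley graph, with edges $r\to\eta(a)r$, are the $\mathcal L$-classes. Each is a component in our sense. Choose $\omega\ge1$ so that all $\omega$th powers in $M$ are idempotent. The monoid is **aperiodic** if $r^{\omega+1}=r^\omega$ for all $r$.

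We use two standard facts about finite monoids [18]. If $rsM\subsetneq rM$, then $MrsM\subsetneq MrM$. In an aperiodic monoid, an element is determined by its $\mathcal R$-class and its $\mathcal L$-class.

**Theorem 3.** A regular language with a neutral letter has finite order if and only if its syntactic monoid is aperiodic and all its $\mathcal R$-classes and $\mathcal L$-classes are transparent.

*Proof. Necessity.* Let $L$ have order at most $d$.

Suppose that $\eta(u)^{\omega+1}\ne\eta(u)^\omega$. For some strings $s,t$, membership of $su^{\omega+k}t$ in $L$ is then a periodic, nonconstant function of $k$. Consider the strings $su^\omega z_1\cdots z_mt$ with $z_i\in\{u,\diamond^{|u|}\}$. A separating polynomial becomes a polynomial of degree at most $d$ in $m$ bits. Averaging over permutations of the bits gives a polynomial of degree at most $d$ in their sum. For large $m$ it changes sign more than $d$ times, which is impossible. So $M$ is aperiodic.

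Suppose that an $\mathcal R$-class $\mathcal C$ is not transparent. Then some states $r,r'$ share a final block, and a letter $a$ keeps $r'$ in $\mathcal C$ but takes $r$ out of it. Let $v$ label a path from $r'\eta(a)$ to $r$. The string $x=av$ labels a loop at the block of $r$, although $r\eta(x)M\subsetneq rM$. By Proposition 5, $x$ lies in the $2d$-span of
$$K=\{w:r\eta(w)=r\}.$$

Choose $u\in K$ such that $e=\eta(u)$ is an idempotent in the minimal ideal of the monoid $\eta(K)$. Then $e\eta(K)e$ is a group, so by aperiodicity it is $\{e\}$. Thus $uKu\subseteq\eta^{-1}(e)$, and $uxu$ lies in the $2d$-span of $\eta^{-1}(e)$. Since $\eta^{-1}(e)$ is closed under concatenation, so does $x'=(uxu)^\omega$.

The element $f=\eta(x')$ is idempotent and satisfies $ef=fe=f$. It differs from $e$, because $re=r$ while $rfM\subsetneq rM$.

Proposition 3 gives a string $\tilde x$ of value $f$ in the $d$-closure of $A=\eta^{-1}(e)\cap\Sigma^{|\tilde x|}$. A concatenation of blocks from $A\cup\{\tilde x\}$ has value $e$ if all its blocks lie in $A$, and value $f$ otherwise. Place it in a context that distinguishes $e$ from $f$. A separating polynomial for $L$, or its negative, now contradicts Proposition 2.

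The same argument for the reversal of $L$ handles the $\mathcal L$-classes.

*Sufficiency.* Fix the input length. A *search* is an ordered list of polynomials ending with the constant 1. Its outcome on a string is the first polynomial that is nonzero there. Reading the letter at a given position is a search. By Proposition 4, so is finding the shortest prefix of a given interval that takes a given element out of its $\mathcal R$-class. The same holds for suffixes and $\mathcal L$-classes. All these searches have degree bounded by a constant $D$.

We compute $\eta(w)$, for any interval $w$ of the input, with a bounded number of searches. The procedure extends the turtle programs of [19], which search only for letters.

Start with $t=0$ and $r=1$. Search for the least $t'>t$ such that $w_{t+1}\cdots w_{t'}$ takes $r$ out of its $\mathcal R$-class. If there is none, we know the $\mathcal R$-class of $\eta(w)$. Otherwise compute $\eta(w_{<t'})$ recursively, read $w_{t'}$, set $r=\eta(w_{\le t'})$ and $t=t'$, and repeat. This takes at most $|M|$ rounds. A symmetric pass from the right finds the $\mathcal L$-class, and the two classes determine $\eta(w)$.

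Each recursive call is on an interval $w'$ with $M\eta(w')M\supsetneq M\eta(w)M$. So the recursion has depth at most $|M|$. Membership in $L$ is therefore decided by a tree of searches whose depth $B$ depends only on $M$.

Order the leaves of this tree lexicographically, and let $P_j$ be the product of the polynomials selected on the path to leaf $j$. The leaf reached by an input is the first with $P_j\ne0$, since the path to any earlier leaf departs from the true path at a polynomial that vanishes. Give each leaf the sign $\sigma_j$ of its answer. For small $\epsilon>0$, the polynomial $\sum_j\sigma_j\epsilon^jP_j^2$ separates $L$, and its degree is at most $2BD$. ∎

For example, requiring $a$ and $b$ to alternate, ignoring neutral letters, has finite order. A potential tells the two states of its automaton apart, so Proposition 4 applies.

In contrast, take $(a+bab^*c)^*$ with neutral letters inserted. Its automaton has the transitions
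$$1\xrightarrow{a}1,\quad1\xrightarrow{b}2,\quad2\xrightarrow{a}3,\quad3\xrightarrow{b}3,\quad3\xrightarrow{c}1 .$$
Like the first automaton, it is aperiodic and every letter acts injectively. But its two loops force every potential to be constant. By Proposition 5 the string $c$ lies in every span of the language, and Propositions 3 and 2 show that the order is infinite.

### 6.3 All regular languages

We remove the neutral letter hypothesis by letting idempotents play its role, in the manner of Tilson's delay theorem [20]. Let $L$ be regular with syntactic morphism $\eta:\Sigma^*\to M$. Choose $s\ge1$ such that $S=\eta(\Sigma^s)$ satisfies $SS=S$, and let $E$ be the set of idempotents of $S$.

Every element of $S$ is a product of more than $|S|+1$ elements of $S$. Two proper prefixes of this product coincide, so an idempotent can be inserted there. Hence $S=SES$.

Form a new alphabet consisting of $\diamond$ and all *edges* $(g,r,g')$ with $g,g'\in E$ and $r\in gSg'$. For $u,v\in M$ and $e,f\in E$, let $L[u,e,f,v]$ consist of the strings whose edges, ignoring $\diamond$, form a path from $e$ to $f$ with labels $r_1,\dots,r_k$ satisfying $uer_1\cdots r_kv\in\eta(L)$. These are finitely many regular languages with a neutral letter, and they can be computed from $L$.

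**Proposition 6.** $L$ has finite order if and only if every $L[u,e,f,v]$ does.

*Proof.* Suppose that they all have order at most $d$. Cut an input of length at least $s$ into $k$ blocks of length $s$ and a shorter remainder $z$. Write the value of block $i$ as $u_ie_iv_i\in SES$, using a fixed factorization of each element of $S$. The input belongs to $L$ exactly when the string of edges
$$(e_i,\ e_iv_iu_{i+1}e_{i+1},\ e_{i+1}),\qquad 1\le i<k,$$
belongs to $L[u_1,e_1,e_k,v_k\eta(z)]$.

Each edge depends on $2s$ positions, and the four indices depend on at most $3s$ positions. Sum, over all values of the indices, their indicator times the corresponding separating polynomial. This shows that $L$ has order at most $2sd+3s$.

Conversely, let $L$ have order at most $d$, and fix $u,e,f,v$. For a string $\delta$ of length $T$ over the new alphabet, put
$$b_{t,g}=\mathbf 1[g=e]+\sum_{i\le t}\big(\mathbf 1[\delta_i\text{ ends at }g]-\mathbf 1[\delta_i\text{ starts at }g]\big).$$
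As long as the edges form a path from $e$, this indicates whether the current vertex is $g$. So the cubic
$$Z=(1-b_{T,f})^2+\sum_{t,g}\mathbf 1[\delta_t\text{ starts at }g]\,(1-b_{t-1,g})^2$$
vanishes on paths from $e$ to $f$ and is positive elsewhere.

On such a path, replace each edge by a fixed string of length $s$ whose value is its label. Replace each $\diamond$ at vertex $g$ by a fixed string of length $s$ and value $g$. Add a fixed prefix of value $ue$ and a fixed suffix of value $v$. The inserted idempotents are absorbed, so the result is in $L$ exactly when $\delta\in L[u,e,f,v]$.

On paths, each letter indicator of the result agrees with a polynomial of degree at most 2 in $\delta$. Substitution gives a polynomial $p$ of degree at most $2d$ with the correct sign on paths. For large $C$, the polynomial $p-CZ$ has the correct sign everywhere. ∎

**Theorem 4.** It is decidable whether a regular language has finite order. The same question for context-free languages is undecidable.

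*Proof.* The first claim follows from Proposition 6 and Theorem 3.

For the second, let $K\subseteq\{0,1\}^*$ be context-free, let $P$ be the parity language, and consider $K\,2\,\{0,1\}^*\cup\{0,1\}^*\,2\,P$. If $K=\{0,1\}^*$, this language is defined by the equation $\#_2=1$ and has finite order. Otherwise, fixing the part before the 2 to a string outside $K$ leaves parity, which has infinite order. Universality of context-free languages is undecidable. ∎

## 7 Cryptographic hardness results

We now remove the restriction to statistical queries. A *$k$-sample* for $s\in\{\pm1\}^N$ consists of independent uniform indices $i_1,\dots,i_k\in[N]$ and a sign with conditional mean $\beta s_{i_1}\cdots s_{i_k}$. We use the following form of the hardness of sparse noisy parities (see [21, 22]).

**Assumption (sparse LPN).** There is a $\beta\in(0,1)$ such that for every $c$ there is a $k\ge3$ with the following property. No randomized algorithm running in time $O(N^c)$ distinguishes $k$-samples for a random $s$ from samples with independent uniform signs, with advantage at least $1/10$ for all large $N$.

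**Theorem 5.** Under the sparse LPN assumption, $\Gamma$ is learnable from noisy feedback if and only if it has finite order.

*Proof.* One direction is in Theorem 1. Suppose that $\Gamma$ has infinite order and is learnable with exponent $c$. Take $b$ as in Section 4, and take $k$ from the assumption for the exponent $3bc+2$. Carry out the construction of Section 4 with $d=k^2$.

Suppose that $s_1=1$. By waiting for a $k$-sample with last index 1, we obtain a $(k-1)$-sample after $N$ draws on average. Every integer greater than $k^2$ is a sum of copies of $k$ and $k-1$.

To produce a feedback example, choose $S$ with probability $|\hat\psi(S)|$. Fill the coordinates of $x$ in $S$ with the indices of $j\le m$ independent samples of these two kinds, and fill the other coordinates uniformly. With probability $\beta^{m-j}$, let $y$ be the product of their signs times the sign of $\hat\psi(S)$. Otherwise let $y$ be a fair coin.

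Then $x$ is uniform and $\mathbb E[y\mid x]=\beta^m\psi(s_x)$. For balanced $s$, this is a feedback source of signal at least $\beta^m\gamma_0$. If instead the input signs are independent and uniform, then $y$ is a fair coin independent of $x$.

Run the learner for $n^c$ steps. Estimate the correlation of its hypothesis on $O(n^{2c})$ fresh examples, and accept if the estimate exceeds $n^{-c}/2$. A random $s$ is balanced with $s_1=1$ with probability $1/2-o(1)$. So, with a large enough constant in the sample size, we accept genuine samples with probability at least $0.3$ and random signs with probability at most $0.01$. The procedure finishes in time $O(N^{3bc+2})$ except with probability $o(1)$. This contradicts the assumption. ∎

Finally, Andreas [1] asked whether random PPCFGs can be learned from positive presentations with non-negligible probability if factoring is hard. As in his reductions, the learner receives the grammar and some strings, and must find a parameter setting that generates them. The answer is no, under a weaker assumption than the average-case hardness of factoring. The proof uses the classical simulation of circuits by context-free emptiness [23].

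**Theorem 6.** If one-way functions exist, there are polynomial-time constructible PPCFGs $\Gamma^{(n)}$, whose languages have polynomial size, with the following property. Given the entire language of a uniformly random parameter setting, no probabilistic polynomial-time algorithm finds a setting that generates those strings with non-negligible probability.

*Proof.* Take a NAND circuit for a one-way function $\phi$ on $n$ bits. Give each wire $G$ two nonterminals $G^0,G^1$. Each input wire $X$ has the production group $(X^0\to\varepsilon),(X^1\to\varepsilon)$, and all other productions are fixed. A gate $G$ with inputs $U,V$ has the productions $G^{1-ab}\to U^aV^b$ for $a,b\in\{0,1\}$. The $j$th output wire $G$ has the productions $\mathtt{START}\to G^a\,t_{j,a}$, where the $t_{j,a}$ are terminals.

Under a setting $p\in\{0,1\}^n$, induction shows that $G^a$ derives $\varepsilon$ if wire $G$ carries $a$, and derives no terminal string otherwise. So the language is $\{t_{j,\phi(p)_j}\}_j$. Any setting that generates these strings is a preimage of $\phi(p)$. ∎

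## 8 Conclusion

With fixed principles and lexical parameters, weak learnability from noisy feedback is equivalent to finite order. This is unconditional for statistical queries and follows from sparse LPN for all algorithms. We have characterized finite order for every regular language, and for every language with a separator and a neutral letter. In this model, knowing the principles never makes an infeasible learning problem feasible, because the successful learners do not use them.

The learning lower bounds use feedback that may be completely uninformative on some strings. With noise-free feedback, finite order is no longer necessary: a lexicon for the parity language can be learned by Gaussian elimination. We have not settled that case.

**Open Problem.** For which regular languages $L$ can the languages $h^{-1}(L)$ be learned in polynomial time, with arbitrary hypotheses, from noise-free labelled examples?
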